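# Flattening a Hierarchical Clustering from Random Pairs: A Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the best cut of a given hierarchical clustering can be learned from $t$ random pairs of items with arbitrary similarity labels. For every tree and every distribution over pairs, we determine the minimax excess risk up to an absolute constant, by means of a bottom-up recursion computable in linear time. For uniformly drawn pairs, the worst case over all trees is $(1+o(1))\sqrt{2\ln\ln t/t}$, with no restriction on the number of items or clusters. Empirical risk minimization attains this value, and every sufficiently large balanced tree is a worst case. For uniform pairs, we also cover persistent labels and find the optimal worst-case tradeoff between stream length and number of labels in selective sampling.

## 1 Introduction

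A hierarchical clustering describes a dataset at many resolutions at once, while most applications need a single partition. The tree must then be cut, and pairs of items that a human has marked as similar or dissimilar are a convenient guide. These judgments rarely agree with any one cut, so the realistic goal is to do nearly as well as the best cut.

Vitale, Rajagopalan and Gentile [17] formalized this problem. In their non-realizable setting, $t$ pairs are drawn i.i.d. from a distribution $\mathcal D$. On a tree with $n$ leaves, at constant confidence, their selective sampler has excess risk $O(\sqrt{K\log n\log t/t})$ with respect to the cuts having at most $K$ clusters. But good cuts can have many clusters. On the single linkage tree of their experiments, the best cut has $K=4679$, which makes the bound vacuous at every sample size they tried. Even so, plain empirical risk minimization (ERM) came within $0.13$ percentage points of that cut after $1000$ pairs.

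In this paper, we ask which feature of a hierarchy governs the statistical cost of cutting it, and what this cost is exactly.

**Our contribution.** We define a number $\Phi=\Phi(T,\mathcal D,t)$ by a single bottom-up pass over the tree $T$. In Section 3 we prove that the minimax excess risk is $\Theta(\Phi/t)$ for *every* $T$, $\mathcal D$ and $t$, and that ERM achieves it without knowing $\mathcal D$. Whenever $\Phi$ exceeds the standard hypercube lower bound by a diverging factor, the minimax excess risk is $(1+o(1))\Phi/t$.

We then evaluate $\Phi$. For uniform pairs, that is, for the Hamming (or Rand) error, we obtain
$$\sup_T\ (\text{minimax excess risk on }T)=(1+o(1))\sqrt{\frac{2\ln\ln t}{t}}\,.$$
Thus $(2+o(1))\,\varepsilon^{-2}\ln\ln(1/\varepsilon)$ random pairs suffice for expected excess risk $\varepsilon$ on all trees, and no algorithm can do with fewer. The iterated logarithm is due to repeated branching: it appears on all balanced trees and is absent on line trees. In Section 4 we show that, on balanced trees, a selective sampler can keep the sharp constant while querying a vanishing fraction of the labels.

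**Related work.** The closest result is Theorem 5 of [17], recalled above. The active setting of that paper was extended to several trees in [18]. As a class of functions on pairs, the cuts of $T$ have VC dimension $d$ equal to the number of pairs of sibling leaves, which can be $n/2$. The optimal distribution-free results, both passive [8] and active [5], scale with $d$ and so do not capture the behavior described here.

For decision trees, [4, 10, 14] give distribution-dependent bounds that add up square roots of leaf probabilities, like our auxiliary quantity $S$. Such arguments typically pay a union bound or a code length at each node, which here would cost a factor of order $\sqrt{\log t}$ or $\sqrt{\log n}$. In [7], Rademacher penalties over the prunings of a tree are computed from data. We evaluate the analogous quantity for cuts analytically, and match it by a lower bound on all algorithms.

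Iterated logarithms are known to arise from maximization over partitions into intervals, in the variation of Brownian motion [16] and of partial sums [12, 9]. They also appear in the minimax rate of piecewise constant isotonic regression [3]. We borrow several classical ideas. Our recursion resembles Moser's recursion for optimal stopping [11]. Bounding a maximum by a threshold plus overshoots is standard for prophet inequalities [13]. Rare signals placed just below the detection level come from sparse normal mean estimation [2].

## 2 Preliminaries and learning models

Let $T$ be a rooted tree with root $r$ and a set $L$ of $n\ge2$ leaves, in which each internal node $v$ has two children, $\mathrm{left}(v)$ and $\mathrm{right}(v)$. We denote by $T(v)$ the subtree rooted at $v$ and by $L(v)$ its leaves, and we set $p_v=|L(v)|/n$. We write $u\preceq v$ if $u$ is in $T(v)$, and $u\prec v$ if also $u\ne v$. An *antichain* is a set of pairwise incomparable nodes.

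We identify a *cut* with its lower boundary, that is, with an antichain $c$ whose clusters $L(v)$, $v\in c$, partition $L$. Any antichain becomes a cut once the uncovered leaves are added as singletons. Let $P_v$ be the set of ordered pairs of distinct leaves of $T(v)$, and let $P_c=\bigcup_{v\in c}P_v$. Cut $c$ declares two distinct leaves similar exactly when their pair is in $P_c$.

**Noise models.** The data $(X_1,\sigma_1),\dots,(X_t,\sigma_t)$ are i.i.d. Each pair $X_i$ has distribution $\mathcal D$ over $L\times L$, where $\mathcal D(P_r)>0$. Each label $\sigma_i\in\{-1,+1\}$ has conditional mean $\eta(X_i)$, for an arbitrary symmetric $\eta:L\times L\to[-1,1]$ with $\eta(x,x)=1$. The labels are *persistent* if $\eta$ is $\pm1$-valued. In this case $\eta$ is the ground-truth matrix $\Sigma$ of [17].

**Error measure.** Let $\mathrm{err}(c)$ be the probability that $c$ disagrees with the label of a fresh pair. Define
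$$G(v)=t\,\mathbb E\big[\sigma_1\mathbf 1\{X_1\in P_v\}\big],\qquad \widehat G(v)=\sum_{i\le t}\sigma_i\mathbf 1\{X_i\in P_v\},$$
and extend both to cuts by summation. Since $\mathrm{err}(c)=\mathbb P(\sigma_1=1,\,X_1\in P_r)-G(c)/t$, the *excess risk* of a cut $\hat c$ is
$$\mathrm{err}(\hat c)-\min_c\mathrm{err}(c)=\frac1t\Big(\max_cG(c)-G(\hat c)\Big).$$
The comparison is always with all cuts of $T$.

**Learning models.** In Section 3 the algorithm sees all $t$ labels and outputs a cut. The minimax excess risk is
$$R_t=R_t(T,\mathcal D)=\inf_A\ \sup_\eta\ \mathbb E\big[\mathrm{err}(\hat c)-\min_c\mathrm{err}(c)\big],$$
where $A$ ranges over randomized algorithms that know $T$ and $\mathcal D$. In Section 4 the algorithm sees the pairs one at a time and decides whether to query each label.

ERM outputs a cut maximizing $\widehat G$. It can be run in $O(n+t)$ time. One adds each label to the lowest common ancestor of its pair [6], and then compares, bottom-up, $\widehat G(v)$ with the sum of the optimal values at the children of $v$.

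## 3 Learning from random pairs in the non-realizable case

Let $a_v=t\,\mathcal D(P_v)$ be the expected number of sample pairs inside node $v$. Let $w_v=a_v-a_{\mathrm{left}(v)}-a_{\mathrm{right}(v)}$ be the expected number of those that are split at $v$. Both vanish at leaves. We call $v$ *large* if $a_v\ge1$, and *small* otherwise.

Consider first a single cluster $v$. The estimate $\widehat G(v)$ has an error of order $\min\{a_v,\sqrt{a_v}\}$, and these errors can add up along a cut. This suggests the quantity
$$S(v)=\max_{c\text{ cut of }T(v)}\ \sum_{u\in c}\min\{a_u,\sqrt{a_u}\},\qquad S=S(r).$$
However, $S$ ignores the freedom to choose a different resolution in each part of the tree after seeing the data. To account for it, set $\Phi(v)=a_v$ for small $v$, and for large $v$ set
$$\Phi(v)=\Phi^-(v)+\frac{w_v}{\sqrt{a_v}}\exp\!\Big(-\frac{\Phi^-(v)^2}{2a_v}\Big),\qquad \Phi^-(v)=\Phi(\mathrm{left}(v))+\Phi(\mathrm{right}(v)).\tag{1}$$
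Our complexity measure is $\Phi=\Phi(r)$.

Informally, $\Phi^-(v)$ is the amount of noise that can be fitted strictly below $v$. The exponential is roughly the chance that the single cluster $v$ fits more, and $w_v/a_v$ is the share of its noise that is new. For instance, take the complete binary tree with four leaves, uniform $\mathcal D$, and $t=32$. Both children of the root have $a_v=w_v=4$ and $\Phi(v)=2$. The root has $a_r=24$ and $w_r=16$, so $\Phi=4+16e^{-1/3}/\sqrt{24}\approx6.34$, while $S=\sqrt{24}$.

We start with the upper bound, proved in Appendix A.2. Here $\ln_+x=\max\{0,\ln x\}$.

**Theorem 1.** *Let $\Psi=\Phi+\big(18+3\ln_+(\Phi/S)\big)S$. For all $T$, $\mathcal D$, $t$ and $\eta$, the expected excess risk of ERM is at most $\Psi/t\le57\,\Phi/t$. With probability at least $1-\delta$, its excess risk is at most $\Psi/t+\sqrt{2\ln(1/\delta)/t}$.*

The matching lower bound is proved in Appendix A.3.

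**Theorem 2.** *For all $T$, $\mathcal D$ and $t$,*
$$t\,R_t\ \ge\ \max\big\{S/10,\ \ \Phi-10\,\Phi^{3/4}S^{1/4}\big\}.$$

The second term is at least $\Phi/2$ when $\Phi\ge20^4S$, and otherwise the first is $\Omega(\Phi)$. Hence
$$R_t=\Theta(\Phi/t)\ \text{ always},\qquad R_t=(1+o(1))\,\Phi/t\ \text{ as }\Phi/S\to\infty.\tag{2}$$

The hard instance in Theorem 2 is read directly off recursion (1). Each node receives a signal with probability equal to its increment in (1), divided by $\sqrt{a_v}$. These signals are frequent enough for the best cut to gain almost $\Phi$, and weak enough that no algorithm can locate them.

Next, we evaluate $\Phi$. For $\beta\in(0,1/2]$, call $T$ *$\beta$-balanced* if every non-root node has at least a fraction $\beta$ of its parent's leaves. The following theorem is proved in Appendix A.4.

**Theorem 3.**

*(a) For all $T$, $\mathcal D$ and $t\ge2$, we have $S/3\le\Phi\le\big(\sqrt{2\ln\log_2(2t)}+\sqrt2\big)S$.*

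*(b) If $\mathcal D=\mu\times\mu$ for some distribution $\mu$ over $L$, then on every tree the expected excess risk of ERM is at most $\big(\sqrt{2\ln\ln t}+O(\ln\ln\ln t)\big)/\sqrt t$, as $t\to\infty$.*

*(c) Let $\mathcal D$ be uniform, and let $M=\min\{n,\sqrt t\}\to\infty$. Then, uniformly over all trees,*
$$R_t\le(1+o(1))\sqrt{\frac{2\ln\ln M}{t}}\,.$$
*For each fixed $\beta$, equality holds on all $\beta$-balanced trees. On line trees, whose internal nodes form a path, $R_t=\Theta(1/\sqrt t)$.*

Part (b) needs some assumption on $\mathcal D$. If $\mathcal D$ is uniform over the $d$ pairs of sibling leaves, then $S=\min\{t,\sqrt{dt}\}$, and Theorem 2 gives back the VC lower bound.

Theorem 1 includes persistent labels as a special case, whereas the proof of Theorem 2 uses random labels. Let $R_t^{\rm pers}$ be defined as $R_t$, with the supremum restricted to persistent labels. The next result (Appendix A.5) shows that, for uniform pairs, the distinction is immaterial until a constant fraction of the matrix has been sampled.

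**Theorem 4.** *If $\mathcal D$ is uniform, then $\big(1-O(t/n^2)\big)R_t\le R_t^{\rm pers}\le R_t$ for every tree. In particular, (2) and Theorem 3(c) hold for persistent labels when $t=o(n^2)$.*

**Remark 1.** Given the values $a_v$, both $\Phi$ and $S$ are computed with $O(n)$ arithmetic operations. For uniform $\mathcal D$ we have $a_v=t\,|L(v)|(|L(v)|-1)/n^2$. The worst-case estimation errors of the hierarchies produced by different linkage functions can therefore be compared, up to constants, before any label is collected.

## 4 Selective sampling

We now show that the iterated logarithm is a cost in stream length, and need not be paid in labels. Let $\mathcal D$ be uniform, and let $m\in[1,t]$ be a label budget. For a pair $X$ with lowest common ancestor $v$, put $p(X)=p_v$.

Our sampler uses importance weighting, as in [1, 17], but its query probabilities do not depend on past labels. It draws an independent bit $Q_i$ with mean
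$$\rho_i=\min\Big\{1,\ \frac{m}{2t\sqrt{p(X_i)}}\Big\},$$
and queries $\sigma_i$ if $Q_i=1$. It then outputs a cut maximizing $\widetilde G(c)=\sum_i(Q_i/\rho_i)\,\sigma_i\mathbf 1\{X_i\in P_c\}$. This takes constant time per round, plus $O(n)$ overall. The following guarantee is proved in Appendix B.

**Theorem 5.** *For every $T$ and $\eta$, this sampler queries at most $m$ labels in expectation, and its expected excess risk is at most $\Psi/t+36/\sqrt m$. Conversely, on every tree, a sampler that queries at most $m$ labels in expectation for each $\eta$ has worst-case expected excess risk at least $\max\{R_t,\ 1/(20\sqrt m)\}$.*

The optimal worst-case excess risk is thus $\Theta(\Phi/t+1/\sqrt m)$. On balanced trees, any budget $m=\omega(t/\ln\ln M)$ preserves the sharp constant of Theorem 3(c), and $m=\Omega(t/\ln\ln M)$ is needed to preserve the rate.

**Further directions.** We have not determined the leading constant when $\Phi=O(S)$. Our lower-order terms are not optimized, and the sharp asymptotics set in very slowly. Our bounds are also worst-case over the labels, while the label bound of [17] improves when the best cut has small error. It would be interesting to find a version of (1) that adapts to this error.

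## A Missing material from Section 3

Throughout the appendix, $\psi(x)=e^{-x^2/2}$ and $s_v=\max\{1,\sqrt{a_v}\}$, so that $\min\{a_v,\sqrt{a_v}\}=a_v/s_v$. We let
$$\Delta_v=w_v\ \ (v\text{ small}),\qquad \Delta_v=\frac{w_v}{s_v}\,\psi\Big(\frac{\Phi^-(v)}{s_v}\Big)\ \ (v\text{ large}).$$
The following facts are immediate, and are used without comment.

- $a_v=\sum_{u\preceq v}w_u$ and $\Phi(v)=\sum_{u\preceq v}\Delta_u$, with $0\le\Delta_u\le w_u/s_u$.
- $\Phi(v)\le a_v$ and $a_v/s_v\le S(v)\le a_v$. In particular, $S(v)\ge s_v$ for large $v$.
- Each of $a$, $\Phi$, $S$, summed over an antichain of $T(v)$, is at most its value at $v$.

### A.1 Properties of the recursion

**Lemma 1.** *(a) For every large $v$ and every $\epsilon\in(0,1]$,*
$$\sum_{u\preceq v}s_u\Delta_u\ \ge\ \frac{\epsilon\,a_v}2\ \psi\Big((1+\epsilon)\frac{\Phi(v)}{s_v}\Big).$$
*(b) For every $v$, $S(v)\le3\Phi(v)$.*

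*(c) For every $v$, $\Phi(v)^2\le4a_vS(v)$.*

*Proof.* (a) Put $f=\Phi(v)/s_v>0$. Call $u\preceq v$ *dense* if it is large and $\Phi(u)>(1+\epsilon)fs_u$. Let $I$ be the antichain of maximal dense nodes. From $\sum_{u\in I}\Phi(u)\le fs_v$ we get $\sum_{u\in I}s_u\le s_v/(1+\epsilon)$, and hence
$$\sum_{u\in I}a_u\le\Big(\sum_{u\in I}s_u\Big)^2\le\frac{a_v}{(1+\epsilon)^2}\le\Big(1-\frac\epsilon2\Big)a_v .$$
So the weights $w_u$ of the non-dense nodes of $T(v)$ add up to at least $\epsilon a_v/2$. Every non-dense node, small or large, satisfies $s_u\Delta_u\ge w_u\,\psi((1+\epsilon)f)$.

(b) For large $v$, part (a) with $\epsilon=1$ and $s_u\le s_v$ gives $f\ge\frac12e^{-2f^2}$, which forces $f\ge1/3$. Thus $\Phi(u)\ge a_u/(3s_u)$ for all large $u$, and trivially for all small $u$. Sum this over a cut attaining $S(v)$.

(c) Assume $a_v>0$ and let $z=\sqrt{a_v/S(v)}$. The nodes $u\preceq v$ with $s_u\ge z$ contribute at most $a_v/z$ to $\Phi(v)$. Let $I$ be the antichain of maximal nodes of $T(v)$ with $s_u<z$. The remaining nodes contribute at most $\sum_{u\in I}a_u\le z\sum_{u\in I}a_u/s_u\le zS(v)$. The total is at most $2\sqrt{a_vS(v)}$. $\square$

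We also need a decomposition of the large nodes. Given $\epsilon\in(0,1]$, the *class* of a large node $v$ is $\lfloor\log_{1+\epsilon}a_v\rfloor$. Classes do not decrease toward the root. Since $1+\epsilon\le2$, no node has both children in its own class. Each class therefore splits into maximal bottom-up paths, which we call *segments*. Nodes in different segments of the same class are incomparable.

### A.2 Proof of the upper bound in Theorem 1

**Lemma 2.** *Let $(X_i,\xi_i)$, $i\ge1$, be i.i.d., with $X_i\sim\mathcal D$ and $|\xi_i|\le1$. Then*
$$\mathbb E\max_c\ \sum_{i\le t}\Big(\xi_i\mathbf 1\{X_i\in P_c\}-\mathbb E\big[\xi_i\mathbf 1\{X_i\in P_c\}\big]\Big)\le\Psi .$$

*Proof.* Let $N$ be an independent Poisson variable with mean $t$, and set
$$Z_v=\sum_{i\le N}\xi_i\mathbf 1\{X_i\in P_v\}-t\,\mathbb E\big[\xi_1\mathbf 1\{X_1\in P_v\}\big].$$
Replacing $t$ samples by $N$ changes the sum of any cut by at most the number of added or removed pairs that lie in $P_r$. This number has mean $\mathbb E|N-t|\,\mathcal D(P_r)\le a_r/\sqrt t\le S$. At an additive cost of $S$, it thus suffices to bound $\mathbb E\max_c\sum_{v\in c}Z_v$.

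*Small nodes.* Let $P^\circ$ be the union of the sets $P_v$ over small $v$. The maximal small nodes form an antichain, so $t\mathcal D(P^\circ)\le S$. The small nodes of any cut contribute at most $|\{i\le N:X_i\in P^\circ\}|+t\mathcal D(P^\circ)$, which has mean at most $2S$.

*One segment.* Fix $\epsilon\in(0,1]$. Let $\Gamma$ be a segment with lowest node $b$, and let $Z_\Gamma=\max_{v\in\Gamma}Z_v$. As $v$ moves up $\Gamma$, the sets $P_v$ increase, so $Z_v$ has independent centered increments. For $v\in\Gamma$ and $\lambda\in(0,2]$,
$$\ln\mathbb E e^{\lambda Z_v}\le a_v(e^\lambda-1-\lambda)\le(1+\epsilon)\,a_b\Big(\frac{\lambda^2}2+\frac{\lambda^3}3\Big).$$
Take $y=\Phi(b)+S(b)$ and $\lambda=y/a_b\in(0,2]$. Lemma 1(c) and $S(b)\le a_b$ give $y^2\le9a_bS(b)$. The right-hand side above is therefore at most $\lambda\big((1+\epsilon)y/2+6S(b)\big)$. Define the threshold
$$x_\Gamma=(1+2\epsilon)y+(6+\omega)S(b),\qquad\text{where }\omega=\ln(10/\epsilon^3).$$
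Applying Doob's inequality to $e^{\lambda Z_v}$ and integrating the tail, we obtain
$$\mathbb E(Z_\Gamma-x_\Gamma)_+\le\frac1\lambda\exp\Big(-\frac{(1+3\epsilon)y^2}{2a_b}-\frac{\omega\,y\,S(b)}{a_b}\Big)\le e^{-\omega}s_b\,\psi\Big((1+\epsilon)\frac{\Phi(b)}{s_b}\Big).$$
The last step uses $y\ge S(b)\ge s_b$, $y\ge\Phi(b)$ and $(1+\epsilon)^2\le1+3\epsilon$. By Lemma 1(a),
$$\mathbb E(Z_\Gamma-x_\Gamma)_+\le\frac{2e^{-\omega}}\epsilon\sum_{u\preceq b}\frac{s_u}{s_b}\,\Delta_u.\tag{3}$$

*All segments.* Fix a node $u$, and let $b_1\prec b_2\prec\cdots$ be those lowest nodes of segments that satisfy $b_k\succeq u$. They belong to distinct classes, so $a_{b_1}\ge s_u^2$ and $a_{b_k}\ge(1+\epsilon)^{k-2}s_u^2$ for $k\ge2$. Since $1-(1+\epsilon)^{-1/2}\ge\epsilon/4$, it follows that
$$\sum_k\frac{s_u}{s_{b_k}}\le1+\frac4\epsilon\le\frac5\epsilon .$$
Summing (3) over all segments now gives $\sum_\Gamma\mathbb E(Z_\Gamma-x_\Gamma)_+\le10e^{-\omega}\Phi/\epsilon^2=\epsilon\Phi$.

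A cut contains at most one node of each segment. Moreover, $x_\Gamma\le(1+2\epsilon)\Phi(v)+(9+\omega)S(v)$ for every $v\in\Gamma$. The large nodes of any cut thus contribute at most
$$(1+2\epsilon)\Phi+(9+\omega)S+\sum_\Gamma(Z_\Gamma-x_\Gamma)_+ .$$
Altogether, the expectation in the lemma is at most $(1+3\epsilon)\Phi+(12+\omega)S$. For $\epsilon=\min\{1,S/\Phi\}$, this is at most $\Psi$. $\square$

**Proof of Theorem 1.** Let $c^*$ maximize $G$, and let $\hat c$ be the output of ERM. Then
$$G(c^*)-G(\hat c)\le\max_c\,(\widehat G-G)(c)-(\widehat G-G)(c^*).\tag{4}$$
The last term has mean zero, so the right-hand side has mean at most $\Psi$ by Lemma 2. Changing one sample changes the right-hand side by at most $2$, and the bounded differences inequality gives the high probability statement. Finally, Lemma 1(b) and $S\ln_+(\Phi/S)\le\Phi/e$ imply $\Psi\le57\Phi$. $\square$

### A.3 Proof of the lower bound in Theorem 2

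The first lemma is the usual argument of Assouad (see [15]).

**Lemma 3.** $tR_t\ge S/10$.

*Proof.* Let $c$ attain $S$, and discard its nodes with $a_v=0$. Draw independent uniform signs $\zeta_v$, $v\in c$. Set $\eta=\zeta_v\gamma_v$ on $P_v$, where $\gamma_v=1/(2s_v)$, and $\eta=0$ on the rest of $P_r$.

For the output $\hat c$ of an algorithm, let $\phi_v=\mathcal D(P_v\cap P_{\hat c})/\mathcal D(P_v)$. Comparison with the cut generated by the antichain $\{v:\zeta_v=1\}$ gives
$$\max_{c'}G(c')-G(\hat c)\ge\sum_{v\in c}\gamma_va_v\,\big|\mathbf 1\{\zeta_v=1\}-\phi_v\big| .$$
For $\gamma\le1/2$, the Kullback–Leibler divergence between labels with means $\gamma$ and $-\gamma$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac83\gamma^2$. Two sign vectors that differ only at $v$ thus give sample distributions with divergence at most $\frac83a_v\gamma_v^2\le\frac23$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt3$. Each absolute value above therefore has mean at least $(1-1/\sqrt3)/2>1/5$. $\square$

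We now construct the prior that yields the sharp constant. Fix $\epsilon\in(0,1/10]$. Call $v$ *eligible* if it is large and $\Phi^-(v)\ge4S(v)/\epsilon$. For eligible $v$, define
$$f_v=\frac{\Phi^-(v)}{s_v},\qquad q_v=\frac{\psi(f_v)}\epsilon,\qquad\alpha_v=(1-2\epsilon)\frac{\Phi^-(v)}{a_v}.$$
We have $f_v\ge4/\epsilon$, and so $q_v\le2/(\epsilon f_v^2)\le\epsilon$. By Lemma 1(c), $\alpha_v\le4S(v)/\Phi^-(v)\le\epsilon$. The function $\eta$ is drawn as follows.

1. *Mark* each eligible node $v$ independently with probability $\epsilon w_v/a_v$. Let $U$ be the set of marked nodes.
2. For $v\in U$, draw independent bits $B_v$ with mean $q_v$. Call $v$ *planted* if it is marked and $B_v=1$.
3. For $v\in U$, let $E_v=P_v\setminus\bigcup_{u\in U,\,u\prec v}P_u$. These sets are disjoint. On $E_v$, set $\eta$ equal to $\theta_v=(B_v-q_v)\alpha_v$. On the rest of $P_r$, set $\eta=0$.

Given $U$, the variables $\theta_v$ are independent and centered. An eligible node is planted with probability
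$$\pi_v=\epsilon\,\frac{w_v}{a_v}\,q_v=\frac{\Delta_v}{s_v}.\tag{5}$$
We put $\pi_v=0$ for all other nodes.

**Lemma 4.** *Under this prior, $\mathbb E\max_cG(c)\ge(1-5\epsilon)\Phi-5S/\epsilon$.*

*Proof.* Let $c^\circ$ consist of the maximal planted nodes, completed by singletons. For marked $v$, we have $G(v)=\sum_{u\in U,\,u\preceq v}\theta_u\,t\mathcal D(E_u)$.

Condition on $v$ being a maximal planted node. This event depends only on the draws at $v$ and at its ancestors. The terms with $u\prec v$ therefore remain centered, and the conditional mean of $t\mathcal D(E_v)$ is at least
$$a_v-\sum_{u\prec v}\mathbb P(u\in U)\,a_u\ \ge\ a_v-\epsilon\sum_{u\prec v}w_u\ \ge\ (1-\epsilon)a_v .$$
So the conditional mean of $G(v)$ is at least $(1-q_v)\alpha_v(1-\epsilon)a_v\ge(1-4\epsilon)\Phi^-(v)$.

It follows that $\mathbb EG(c^\circ)\ge W(r)$, where $W=0$ at small nodes, and at large nodes
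$$W(v)=\pi_v(1-4\epsilon)\Phi^-(v)+(1-\pi_v)\big(W(\mathrm{left}(v))+W(\mathrm{right}(v))\big).$$
We show by induction that $W(v)\ge(1-5\epsilon)\Phi(v)-5S(v)/\epsilon$.

If $v$ is not eligible, then $\Phi(v)\le(4/\epsilon+1)S(v)$, and the claim follows from $W(v)\ge0$. If $v$ is eligible, the values of $W$ at its children add up to at least $\ell=(1-5\epsilon)\Phi^-(v)-5S(v)/\epsilon$. By (5),
$$W(v)\ge\ell+\pi_v\big((1-4\epsilon)\Phi^-(v)-\ell\big)\ge\ell+\epsilon\pi_v\Phi^-(v)=\ell+\epsilon f_v\Delta_v\ge\ell+\Delta_v .$$
Since $\Phi(v)=\Phi^-(v)+\Delta_v$, the induction is complete. $\square$

The next lemma shows that the sample says little about each signal, even if $U$ is revealed. For $v\in U$, let $\bar\theta_v$ be the conditional mean of $\theta_v$ given $U$ and the sample.

**Lemma 5.** *Given $U$, the variables $\bar\theta_v$ are centered and uncorrelated, and $\mathbb E[\bar\theta_v^2\mid U]\le\kappa_v$, where $\kappa_v=q_v/(\epsilon^2a_v)$.*

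*Proof.* Condition on $U$ throughout. Given also $X_1,\dots,X_t$, the blocks formed by $B_v$ and the labels of the pairs in $E_v$ are independent of each other and of the remaining labels. Each $\bar\theta_v$ is then a centered function of its own block, which proves the first claim.

Now fix $v$ and drop the subscript. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation given $B=0$ and $B=1$. Let $\Lambda$ be the likelihood ratio of $B=1$ against $B=0$ for the labels in $E_v$. The posterior mean of $B$ satisfies
$$\bar B=\frac{q\Lambda}{1-q+q\Lambda}\le\min\{1,2q\Lambda\}\le(2q\Lambda)^\epsilon .$$
Consequently,
$$\mathbb E\bar B^2=\mathbb E[B\bar B]=q\,\mathbb E_1\bar B\le q\,(2q)^\epsilon\,\mathbb E_1\Lambda^\epsilon.\tag{6}$$

A single label $\sigma$ in $E_v$ contributes to $\Lambda$ a factor $1+\zeta$, where $\zeta=\alpha\sigma/(1-q\alpha\sigma)$. Here $\mathbb E_0\zeta=0$ and $|\zeta|\le\alpha/(1-\epsilon^2)$. By Taylor's formula and $\alpha\le\epsilon$,
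$$\mathbb E_1(1+\zeta)^\epsilon=\mathbb E_0(1+\zeta)^{1+\epsilon}\le1+\frac{\epsilon(1+\epsilon)}2\,\mathbb E_0\frac{\zeta^2}{1-|\zeta|}\le1+\frac{\epsilon\alpha^2}{2(1-\epsilon)(1-\epsilon-\epsilon^2)}\le1+\frac{\epsilon\alpha^2}{2(1-2\epsilon)} .$$
Each of the $t$ pairs falls in $E_v$ with probability at most $a/t$, and $a\alpha^2=(1-2\epsilon)^2f^2$. Therefore $\mathbb E_1\Lambda^\epsilon\le\exp\big(\epsilon(1-2\epsilon)f^2/2\big)$.

On the other hand, $(2q)^\epsilon=(2/\epsilon)^\epsilon e^{-\epsilon f^2/2}\le2e^{-\epsilon f^2/2}$. So (6) gives $\mathbb E\bar B^2\le2q\,e^{-\epsilon^2f^2}$, and
$$\mathbb E\bar\theta^2=\alpha^2\,\mathrm{Var}(\bar B)\le\frac{2q}a\,f^2e^{-\epsilon^2f^2}\le\frac q{\epsilon^2a}.\qquad\square$$

**Lemma 6.** *Under this prior, the output $\hat c$ of any algorithm satisfies $\mathbb EG(\hat c)\le3\sqrt{S\Phi}/\epsilon$.*

*Proof.* Let $\bar G$ be the conditional mean of $G$ given $U$ and the sample. Then $\mathbb EG(\hat c)\le\mathbb E\max_c\bar G(c)$. Define
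$$Y_1=\sum_{u\in U}\frac{\bar G(u)^2}{s_u},\qquad Y_2=\sum_{v\in U}\bar\theta_v^2\,s_v^3 .$$

Fix a cut $c$. For $z\in c$, let $I_z$ be the set of maximal marked nodes of $T(z)$, and let $v(z)$ be the lowest marked strict ancestor of $z$. The pairs of $P_z$ outside $\bigcup_{u\in I_z}P_u$ all lie in $E_{v(z)}$. If $v(z)$ does not exist, then $\eta=0$ on these pairs, and we put $\bar\theta_{v(z)}=0$. The set $I=\bigcup_{z\in c}I_z$ is an antichain of large nodes, and
$$\bar G(c)\le\sum_{u\in I}\bar G(u)+\sum_{z\in c}|\bar\theta_{v(z)}|\,a_z .$$
We apply the Cauchy–Schwarz inequality to both sums. The first is at most $\sqrt{SY_1}$, because $\sum_{u\in I}s_u\le S$. The second is at most $\sqrt{SY_2}$, because $\sum_{z\in c}a_z/s_z\le S$ and $\sum_{z:\,v(z)=v}a_zs_z\le s_v^3$. These bounds do not depend on $c$.

By Lemma 5 and (5), with sums ranging over eligible nodes,
$$\mathbb EY_2\le\sum_v\mathbb P(v\in U)\,\kappa_vs_v^3=\frac1{\epsilon^2}\sum_v\pi_vs_v\le\frac\Phi{\epsilon^2}.\tag{7}$$
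Lemma 5 also gives $\mathbb E[\bar G(u)^2\mid U]\le\sum_{v\in U,\,v\preceq u}\kappa_va_v^2$ for $u\in U$. As the marks are independent,
$$\mathbb EY_1\le\sum_v\mathbb P(v\in U)\,\kappa_va_v^2\Big(\frac1{s_v}+\epsilon\sum_{u\succ v}\frac{w_u}{a_u^{3/2}}\Big).$$
Along the path from $v$ to the root, each $w_u$ is at most the increase of $a$ at $u$. The inner sum is thus at most $\int_{a_v}^\infty x^{-3/2}dx=2/s_v$. Comparing with (7), we get $\mathbb EY_1\le(1+2\epsilon)\Phi/\epsilon^2$. Jensen's inequality concludes the proof. $\square$

**Proof of Theorem 2.** The first bound is Lemma 3. For the second, let $\epsilon=(S/\Phi)^{1/4}$, so that the claim reads $tR_t\ge(1-10\epsilon)\Phi$. This is trivial if $\epsilon>1/10$. Otherwise, Lemmas 4 and 6 give
$$tR_t\ge(1-5\epsilon)\Phi-\frac{5S}\epsilon-\frac{3\sqrt{S\Phi}}\epsilon=(1-8\epsilon-5\epsilon^3)\,\Phi\ge(1-10\epsilon)\,\Phi.\qquad\square$$

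### A.4 Proof of the law of the iterated logarithm in Theorem 3

**Lemma 7.** *Suppose that $\lfloor\log_2a_v\rfloor$ takes at most $J$ values on the large nodes, where $J\ge2$. Then $\Phi\le(\sqrt{2\ln J}+\sqrt2)\,S$.*

*Proof.* Let $\tau=\sqrt{2\ln J}\ge1$, and let $H(v)$ be the sum of $w_u/s_u$ over the large nodes $u\preceq v$. We show by induction that
$$\Phi(v)\le\tau S(v)+\psi(\tau)H(v).$$
For small $v$, this holds because $\Phi(v)=S(v)$. For large $v$, the induction hypothesis gives $\Phi^-(v)\le x$, where
$$x=\tau S(v)+\psi(\tau)\big(H(v)-w_v/s_v\big)\ge\tau s_v .$$
The map $y\mapsto y+(w_v/s_v)\psi(y/s_v)$ is increasing, since $|\psi'|<1$ and $w_v\le s_v^2$. Hence $\Phi(v)\le x+(w_v/s_v)\psi(\tau)$, as required.

Now use the segments of Appendix A.1 with $\epsilon=1$. A segment with lowest node $b$ and highest node $z$ contributes at most $a_z/s_b\le\sqrt2\,s_z$ to $H(r)$. Within one class, the highest nodes form an antichain. Thus $H(r)\le\sqrt2\,JS$, while $\psi(\tau)=1/J$. $\square$

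**Proof of Theorem 3.** (a) Combine Lemma 1(b) with Lemma 7 for $J=\log_2(2t)$.

(b) Here $\sqrt{a_v}\le\sqrt t\,\mu(L(v))$, so $S\le\sqrt t$. Insert this and part (a) in Theorem 1.

(c) Every large node has $\max\{1,2t/n^2\}\le a_v\le t$. Lemma 7 therefore applies with $J=2+2\log_2M$, and the upper bound follows as in (b).

Let $T$ be $\beta$-balanced, fix $\epsilon\in(0,1]$, and let $M\ge36/\epsilon^2$. Consider a node $v$ of depth at most $D=\frac12\log_{1/\beta}M$. It has $p_v\ge M^{-1/2}$, hence at least $\sqrt M$ leaves, and so
$$a_v\ge tp_v^2\,(1-M^{-1/2})\ge1,\qquad w_v\ge2\beta(1-\beta)\,tp_v^2\ge\beta a_v .$$
The nodes at any one such depth form a cut with $\sum_vs_v\ge(1-\epsilon/6)\sqrt t$.

Put $\tau=(1+\epsilon)\Phi/\sqrt t$. In this cut, the nodes with $\Phi^-(v)>\tau s_v$ have $\sum_vs_v\le\Phi/\tau\le(1-\epsilon/2)\sqrt t$. The other nodes thus have $\sum_vs_v\ge\epsilon\sqrt t/3$, and each of them satisfies $\Delta_v\ge\beta s_v\psi(\tau)$. Summing over the depths $0,\dots,\lfloor D\rfloor$ gives
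$$\tau\ge\frac\Phi{\sqrt t}\ge\frac{\beta\epsilon D}3\,e^{-\tau^2/2}.$$
This implies $\tau\ge(1-o(1))\sqrt{2\ln\ln M}$. As $\epsilon$ is arbitrary, $\Phi\ge(1-o(1))\sqrt{2t\ln\ln M}$. Since $S\le\sqrt t$, we have $\Phi/S\to\infty$, and (2) gives the matching lower bound.

On a line tree, the weights $w_v$ are the successive increases of $a_v$ along a single path. Hence $\Phi\le\int_0^tx^{-1/2}dx=2\sqrt t$. Also $a_r\ge t/2$, so $S\ge\sqrt t/2$. Theorems 1 and 2 now give $R_t=\Theta(1/\sqrt t)$. $\square$

### A.5 Persistent labels

**Proof of Theorem 4.** Only the first inequality needs a proof. Let $A$ have expected excess risk at most $R$ for all persistent labels. Given a sample from an arbitrary $\eta$, we run $A$ after replacing each label by the first label observed on the same unordered pair. Let $\hat c$ be the output, and let $I$ be the set of rounds in which an unordered pair occurs for the first time.

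Complete these first labels to a symmetric matrix $\Sigma$ by independent draws with means $\eta$. Then $\Sigma$ has mean $\eta$ and is independent of $X_1,\dots,X_t$. The input of $A$ is exactly $(X_i,\Sigma(X_i))_{i\le t}$.

Let $g_\eta(c)=n^{-2}\sum_{X\in P_c}\eta(X)$, and define $g_\Sigma$ in the same way. Since $\mathbb E\max_cg_\Sigma(c)\ge\max_cg_\eta(c)$, we have
$$\max_cg_\eta(c)-\mathbb Eg_\eta(\hat c)\le R+\mathbb E\big[g_\Sigma(\hat c)-g_\eta(\hat c)\big].$$
The unobserved entries of $\Sigma-\eta$ are centered given the sample. The last expectation therefore equals
$$\frac2{n^2}\,\mathbb E\sum_{i\in I}\big(\sigma_i-\eta(X_i)\big)\mathbf 1\{X_i\in P_{\hat c}\}\ \le\ \frac2{n^2}\,\mathbb E\max_c\sum_{i\le t}\big(\sigma_i-\eta(X_i)\big)\mathbf 1\{X_i\in P_c\}\ \le\ \frac{4\Psi}{n^2}.$$
The first inequality is Jensen's: given all pairs and the labels in $I$, the terms with $i\notin I$ are centered. The second is Lemma 2 with $\xi_i=(\sigma_i-\eta(X_i))/2$.

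Hence $R_t\le R_t^{\rm pers}+4\Psi/n^2$, and $\Psi=O(tR_t)$ by (2). $\square$

## B Missing material from Section 4

**Proof of Theorem 5.** Given the first leaf $x$ of a pair $X$, the event $p(X)\le z$ forces the second leaf to lie under the highest node $v\succeq x$ with $p_v\le z$. So $\mathbb P(p(X)\le z)\le z$, and $\mathbb E[p(X)^{-1/2}]\le\int_0^1z^{-1/2}dz=2$. The expected number of queries is thus at most $m$.

Let $Y_v=\widetilde G(v)-\widehat G(v)=\sum_i(Q_i/\rho_i-1)\,\sigma_i\mathbf 1\{X_i\in P_v\}$. The estimate $\widetilde G$ is unbiased. By (4) with $\widetilde G$ in place of $\widehat G$, and by Lemma 2, the expected excess risk is at most
$$\frac1t\Big(\Psi+\mathbb E\max_c\sum_{v\in c}Y_v\Big).$$
Given all pairs and labels, $Y_v$ has independent centered increments along each bottom-up path. For $X_i\in P_v$ we have $1/\rho_i-1\le2t\sqrt{p_v}/m$. Since $\mathcal D(P_v)\le p_v^2$, this gives $\mathbb EY_v^2\le2t^2p_v^{5/2}/m$.

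For each $j\ge0$, the nodes with $2^{-j-1}<p_v\le2^{-j}$ form at most $2^{j+1}$ bottom-up paths. A cut meets each path at most once. Doob's $L^2$ inequality on each path yields
$$\mathbb E\max_c\sum_{v\in c}Y_v\le\sum_{j\ge0}2^{j+1}\cdot2\cdot2^{-5j/4}\,t\sqrt{2/m}\le\frac{36\,t}{\sqrt m}.$$

For the converse, an algorithm that sees all labels can simulate any sampler, which gives the lower bound $R_t$. Next, let $\gamma=1/(2\sqrt m)$, and let $\eta$ be identically $\gamma$ or identically $-\gamma$ on $P_r$, with equal probabilities. By the chain rule, the divergence between the two distributions of the sampler's transcript is at most $\frac83\gamma^2m=\frac23$. As in Lemma 3, the average excess risk is at least $\gamma\,\mathcal D(P_r)/5\ge1/(20\sqrt m)$. $\square$
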